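# Lower Bounds for Radial Search with Arbitrary Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The radial search method of Ermoliev and Ruszczyński is studied on one fixed convex function, with a fixed start and a fixed exact oracle for ray minimizers and subgradients, when the stepsizes are chosen with full knowledge of the problem. In $\mathbb R^3$, a positive nonincreasing sequence $\varepsilon_k$ can bound the error from below for all stepsizes if and only if $\sum_k(\varepsilon_k/k)^{2/3}<\infty$. The rate $k^{-1/2}(\log k)^{-\gamma}$ is such a bound in $\mathbb R^3$ exactly when $\gamma>3/2$, and in some finite dimension exactly when $\gamma>1$.

**Key words:** Nonsmooth optimization, radial search, stepsize rules, lower bounds.

## 1 The problem

This note determines how much the choice of stepsizes can do for the radial search method of Ermoliev and Ruszczyński [3]. The method minimizes a function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ such that

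**(A1)** $f$ is closed and convex, and its conjugate is finite everywhere;

**(A2)** $f$ is finite in a neighborhood of $0$.

We state it in terms of $p^k=-s^k$, where $s^k$ is the averaged subgradient of [3].

**ALGORITHM 1**

**Step 0:** Take $p^0\in\mathbb R^n$, a tolerance $\sigma\in[0,1)$ and $k=0$.

**Step 1:** Let $x^k$ minimize $f$ on $\{\mu p^k:\mu\ge0\}$.

**Step 2:** Take $g^k\in\partial f(x^k)$ with $|\langle p^k,g^k\rangle|\le\sigma|p^k|^2$. If $x^k=0$, require only $\langle p^k,g^k\rangle\ge-\sigma|p^k|^2$.

**Step 3:** Choose $\tau_k\in[0,1]$, put $p^{k+1}=(1-\tau_k)p^k-\tau_kg^k$, and repeat from Step 1 with $k+1$.

If $\tau_k\to0$ and $\sum\tau_k=\infty$, then $\liminf f(x^k)=f_{\min}$, and the averages $\bar x^{k+1}=(1-\tau_k)\bar x^k+\tau_kx^k$ satisfy $f(\bar x^k)\to f_{\min}$ [3, Thms. 1.4, 1.5]. No rate is given there.

An *exact oracle* assigns to every $p$ a pair $(x,g)$ satisfying Steps 1 and 2 with $\sigma=0$. Such pairs exist by (A1) and (A2). Given $f$, $p^0$ and an exact oracle, define

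$$E_k=\inf_{\tau_0,\dots,\tau_{k-1}\in[0,1]}\ \min_{i\le k}f(x^i)-f_{\min}.$$

No stepsize rule has a smaller error after $k$ steps, even if it knows $f$, the oracle and $k$ in advance.

We call a positive nonincreasing sequence $\{\varepsilon_k\}_{k\ge1}$ *unbeatable in $\mathbb R^n$* if some $f$ satisfying (A1)–(A2), some $p^0$ and some exact oracle give $E_k\ge\varepsilon_k$ for all $k\ge1$. Constant factors do not matter, since the problem can be rescaled. We prove three results.

- A sequence is unbeatable in $\mathbb R^3$ if and only if
$$\sum_k(\varepsilon_k/k)^{2/3}<\infty. \tag{1.1}$$
- A sequence unbeatable in some $\mathbb R^n$ satisfies $\sum_k\varepsilon_k/\sqrt k<\infty$.
- For $n\ge6$, the sequence $k^{-1/2}(\log(k+1))^{-1-5/(n-4)}$ is unbeatable in $\mathbb R^n$.

The exact criterion for a given $n\ge4$ is left open.

Estimates of order $k^{-1/2}$ are known for the related constraint aggregation method [2]. The classical lower bound of this order [7] uses a function that depends on $k$, in a dimension that grows with $k$. It has no counterpart for general methods in fixed dimension, where cutting plane methods converge linearly. The recent lower bounds for stepsize schedules of gradient methods [5, 6] choose the function after the stepsizes. Closest in spirit to our question are Goffin's examples [4], on which the relaxation method is slow for every relaxation parameter, and Polyak's observation [8] that his subgradient step gives $\liminf\sqrt k(f(x^k)-f_{\min})=0$ on each fixed function. Our upper bounds use spherical versions of his step and, in Section 4, the length theorem for self-contracted curves [1].

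Below, $c$ and $C$ denote positive constants that may change from line to line, and $t_+=\max(t,0)$.

## 2 A slow function of three variables

Let $\lambda:\mathbb R\to\mathbb R$ be nonincreasing and Lipschitz with constant $1/16$. Suppose that it is constant on $[0,1/2]$, has slope $-1/16$ outside $[0,1]$, and $\lambda(1)=0$. Then $0\le\lambda\le1/32$ on $[0,1]$. Put $\psi(t)=\int_t^1\lambda$ and

$$f(x)=|x_1|+\psi(x_2)+\tfrac12(x_3-1)^2\quad\text{for }|x_1|\le2, \tag{2.1}$$

with $f=+\infty$ elsewhere. Assumptions (A1)–(A2) hold and $f_{\min}=f(0,1,1)=0$. We allow any tolerance and any run of Algorithm 1 in which

$$|g_1^k|=1\quad\text{whenever }x^k\ne0. \tag{2.2}$$

The constraint $|x_1|\le2$ will never be active, so (2.2) only says that a one-sided derivative of $|x_1|$ is used at the kink.

Progress in $x_2$ is proportional to the length of the step. A long step, however, takes the ray away from the plane $x_1=0$. The line search then stops short of $x_3=1$, and the next subgradient turns the ray back towards the third axis. To measure both effects, write $p=(y,w,z)$ and define

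$$L_\beta(p)=\beta y+(1-\beta^2)z,\qquad H(p)=\max_{|\beta|\le1/4}L_\beta(p),\qquad K_t=\{p:0\le w\le tH(p)\}.$$

The cones $K_t$ increase with $t>0$. We have $z\le H(p)\le z_++|y|/4$.

**Lemma 2.1.** *Assume (2.2), and let $p^k\in K_t$ with $1/2\le t\le1$. Then $x_2^k\le t+4\lambda(t)\le1$, and for every $\tau_k\in[0,1]$,*

$$p^{k+1}\in K_{T(t)},\qquad T(t)=t+32\lambda(t)^2.$$

**Proof.** We omit the index $k$. Both $t+4\lambda(t)$ and $T(t)$ are nondecreasing on $[1/2,1]$ and equal $1$ at $t=1$. We may therefore take the least $t\in[1/2,1]$ with $p\in K_t$. We ignore the constraint $|x_1|\le2$, because all ray minimizers found without it will satisfy $|x_1|\le1$.

It is enough to find $|\beta|\le1/4$ such that $p$ and $-g$ belong to the convex cone

$$\{0\le w\le T(t)L_\beta\}\subset K_{T(t)}. \tag{2.3}$$

The slope of $f$ along $p$ at the origin is $|y|-\lambda(0)w-z$.

Suppose that $x=0$. This slope is nonnegative, so $|y|\ge z$, and $H(p)=L_\beta(p)$ for some $\beta=\pm1/4$. Also $-g=(-g_1,\lambda(0),1)$ with $|g_1|\le1$, so $L_\beta(-g)\ge11/16\ge2\lambda(0)$. Both vectors lie in (2.3).

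Suppose that $x\ne0$, so the slope is nonpositive. If $z\le0$, then $w\le|y|/4$, and a nonpositive slope forces $p=0$. Hence $z>0$. By scaling and symmetry we may assume $z=1$, $y\ge0$ and $g_1=1$. From $y\le1+w/32$ and $w\le t(1+y/4)$ we obtain $w\le2$ and $w(1-y)\le t$.

Write $\lambda_x=\lambda(x_2)$ and $\lambda_t=\lambda(t)$. We have $x=x_3p$, and optimality on the ray gives

$$x_3=1-y+\lambda_xw,\qquad -g=(-1,\ \lambda_x,\ y-\lambda_xw). \tag{2.4}$$

Thus $x_1=yx_3\le(y+x_3)^2/4\le1$, and

$$x_2=w(1-y)+\lambda_xw^2\le t+\lambda_xw^2.$$

If $x_2>t$, then $\lambda_x\le\lambda_t$. Hence $x_2\le t+4\lambda_t\le1$ in every case, and $\lambda_x\ge0$.

Next we show that

$$\lambda_x\le\lambda_t+y/16. \tag{2.5}$$

For $t=1/2$ this follows from $x_2\ge0$. For $t>1/2$, minimality gives $w=tH(p)\ge t$, so $x_2\ge w(1-y)_+\ge t-y$, and the Lipschitz condition applies.

Take $\beta=\min(y/2-4\lambda_t,\ 1/4)$, which lies in $[-1/8,1/4]$. By (2.4) and (2.5),

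$$L_\beta(-g)\ge-\tfrac12y+4\lambda_t+\tfrac{15}{16}y-2\lambda_x\ge2\lambda_x,$$

so $-g$ lies in (2.3). If $\beta=1/4$, then $L_\beta(p)=H(p)$. Otherwise, since $1\le H(p)\le1+y^2/4$,

$$L_\beta(p)=1+y^2/4-16\lambda_t^2\ge(1-16\lambda_t^2)H(p).$$

As $t/(1-16\lambda_t^2)\le T(t)$, the vector $p$ lies in (2.3) as well. □

**Theorem 2.2.** *Let $\{\varepsilon_k\}$ be positive and nonincreasing and satisfy (1.1). There are a function (2.1) and $c>0$ such that every run of Algorithm 1 satisfying $p^0\in K_{1/2}$ and (2.2) has*

$$f(x)-f_{\min}\ge c\,\varepsilon_k\quad\text{for all }k\ge1\text{ and }x\in\operatorname{conv}\{x^0,\dots,x^k\}.$$

*In particular, $\{\varepsilon_k\}$ is unbeatable in $\mathbb R^n$ for every $n\ge3$.*

**Proof.** Assume $\varepsilon_1=1$ and put

$$m_k=\frac1k\sum_{i=1}^k(\varepsilon_i/i)^{1/3},\qquad S=\sum_{k\ge1}m_k^2.$$

Hardy's inequality gives $1\le S\le4\sum(\varepsilon_k/k)^{2/3}<\infty$. The sequence $m_k$ decreases and $km_k$ increases. Therefore

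$$km_k^3\ge\varepsilon_k,\qquad m_{3k}\ge m_k/3,\qquad m_k-m_{k+1}\le\frac{m_k}{k+1}\le m_k^2.$$

Let $t_1=1/2$ and $t_{k+1}=t_k+m_k^2/(2S)$, so that $t_k\uparrow1$. Define $\lambda(t_k)=m_k/(32S)$ and interpolate linearly. The slopes lie in $[-1/16,0]$, so $\lambda$ extends to a function of the required kind. Moreover, $T(t_k)\le t_{k+1}$.

Put $t=t_{k+1}$. By Lemma 2.1, $p^0,\dots,p^k\in K_t$, and every $x$ in the convex hull satisfies $x_2\le t+4\lambda(t)\le1$. The Lipschitz condition gives $\psi(t)\ge8\lambda(t)^2$. Hence

$$f(x)\ge\psi(t+4\lambda(t))\ge\psi(t)-4\lambda(t)^2\ge\tfrac12\psi(t).$$

Finally,

$$\psi(t_{k+1})\ge\sum_{i=k+1}^{2k}\frac{m_{i+1}m_i^2}{64S^2}\ge\frac{km_{3k}^3}{64S^2}\ge\frac{\varepsilon_k}{1728S^2}.$$

The subgradient (2.4) is orthogonal to $p$, so (2.2) is compatible with an exact oracle. For $n>3$, add the squares of the remaining coordinates to $f$ and start these coordinates at zero. □

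The theorem also shows that no particular rate $o(k^{-1/2})$ can be achieved on all functions of three variables. Given positive $\omega_k\to0$, choose increasing indices $k_j$ with $\sum_j\omega_{k_j}^{2/3}<\infty$. The sequence $\varepsilon_k=\max\{\omega_{k_j}k_j^{-1/2}:k_j\ge k\}$ satisfies (1.1), and $\varepsilon_k\ge\omega_k/\sqrt k$ infinitely often.

## 3 The converse in three dimensions

Let now $f$ be any function satisfying (A1)–(A2), with any start and any exact oracle. We shall construct good stepsizes, using full knowledge of $f$. The preparations and Lemma 3.1 hold in every dimension.

We may assume $f_{\min}=0<f(0)$, since $E_k=0$ if $0$ is a minimizer. Exactness gives $\langle g^k,x^k\rangle=0$, so

$$f(x)\ge f(x^k)+\langle g^k,x\rangle\quad\text{for all }x.$$

As $f$ is bounded near $0$, this yields a uniform bound $|g^k|\le G$.

Let $x^*$ be the minimizer of least norm, and $v=x^*/|x^*|$. The sets $X_j=\{f\le2^{-j}\}$ are compact by (A1), and all minimizers satisfy $\langle x,v\rangle\ge|x^*|$. Fix $j_0$ and $d$ such that $|x|\le d$ and $\langle x,v\rangle\ge|x^*|/2$ on $X_{j_0}$. For $j\ge j_0$ put

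$$U_j=\{x/|x|:x\in X_j\},\qquad\delta_j=\frac{2^{-j-1}}{Gd}.$$

Write $u=p^k/|p^k|$ and $\nu=-g^k/|g^k|$. If $p^0=0$, we first make a step with $\tau_0=1$. We have $f(x^k)\le2^{-j}$ exactly when $u\in U_j$. If $u\notin U_j$, then $g^k\neq0$ and

$$\langle\nu,q\rangle\ge0\ \text{ on }U_j,\qquad\langle\nu,q\rangle\ge\delta_j\ \text{ on }U_{j+1}. \tag{3.1}$$

Always $\langle u,\nu\rangle\le0$. The directional derivative $f'(0;\cdot)$ is continuous, and it is negative on $U_{j_0}$. So there is $r_0\in(0,1/10]$ such that $x^k\ne0$, and hence $\langle u,\nu\rangle=0$, whenever $u$ is within the angle $3r_0$ of $U_{j_0}$.

Step 3 can produce the direction of any nonzero nonnegative combination of $u$ and $\nu$. For a unit vector $q$ with $\langle u,q\rangle>0$ and $\langle\nu,q\rangle>0$, the *step towards $q$* produces the direction $u^+$ of $\langle u,q\rangle u+\langle\nu,q\rangle\nu$. Since $\langle u,\nu\rangle\le0$,

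$$\langle u^+,q\rangle\ge\big(\langle u,q\rangle^2+\langle\nu,q\rangle^2\big)^{1/2}. \tag{3.2}$$

Thus, if $u$ is within an angle $\Delta<\pi/2$ of some $q\in U_{j+1}$, steps towards $q$ reach $U_j$ in at most

$$\Delta^2/\delta_j^2 \tag{3.3}$$

iterations. From any $u\notin U_j$, one step with $\tau=1$ makes the angle with $q$ acute. Every $U_j$ can therefore be reached.

**Lemma 3.1.** *Suppose that some run passes from $U_{j-1}$ to $U_j$ in $N_j$ steps, for all large $j$. If $0<a\le1$ and $\sum_j(4^{-j}N_j)^a<\infty$, then $\sum_kE_k^{2a}k^{a-1}<\infty$.*

**Proof.** Include the initial steps in the first $N_j$, and put $M_j=\sum_{i\le j}N_i$. If $2^{-j}<E_k\le2^{1-j}$, then $k<M_j$. Apart from finitely many terms, the series is therefore bounded by

$$C\sum_j4^{-aj}M_j^a\le C\sum_j4^{-aj}\sum_{i\le j}N_i^a\le C\sum_i(4^{-i}N_i)^a.\qquad\square$$

In three dimensions, (3.3) can be improved when $U_{j+1}$ contains a long arc.

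**Lemma 3.2.** *Let $n=3$, and let $A,B\in U_{j+1}$ make the angle $2r$. Suppose that $u$ is within the angle $\Delta$ of $A$, where $0<\Delta\le r\le r_0$. Then $U_j$ can be reached in at most $C(1+\Delta^3/(r\delta_j^2))$ steps, with an absolute constant $C$.*

**Proof.** Write $\delta=\delta_j$. We stop on entering $U_j$, so (3.1) is available throughout. In particular, $\delta\le\langle\nu,A-u\rangle\le\Delta$. Replacing $\Delta$ by $\max(\Delta,(r\delta^2)^{1/3})\le r$, we may assume that $h=r\delta/\Delta$ satisfies $h\le r$ and $h^2\le r\Delta$.

Choose orthonormal coordinates in which $A,B=(\cos r,\pm\sin r,0)$. The arc $AB$ lies in $U_{j+1}$. Let $\alpha$ be the angle between $u$ and $e_1$. Initially $\alpha\le r+\Delta$. We shall keep $\alpha\le r+2\Delta$, so that $\nu\perp u$. By (3.1),

$$\nu_1\cos r-|\nu_2|\sin r\ge\delta. \tag{3.4}$$

(a) *If $\alpha\le r$, one step reaches the arc.* Indeed,

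$$\langle A,u\rangle\langle B,u\rangle=u_1^2\cos^2r-u_2^2\sin^2r\ge u_1^2-\sin^2r\ge\langle A,B\rangle.$$

Expand $\langle A,B\rangle$ in the orthonormal basis $u,\nu,u\times\nu$. Both $A$ and $B$ have positive first and second coordinates in this basis, so their third coordinates have opposite signs. Some convex combination of $A$ and $B$ is thus a positive combination of $u$ and $\nu$.

(b) *If $u_3=0$ and $\alpha\le r+2\Delta$, then $\nu_1\ge h/3$.* Here $\alpha>r$, because $u\notin U_j$. Orthogonality gives $|\nu_2|=\nu_1\cot\alpha$, and (3.4) becomes $\nu_1\sin(\alpha-r)\ge\delta\sin\alpha$. Hence $\nu_1\ge\delta\sin r/(2\Delta)\ge h/3$.

(c) *If $r<\alpha\le r+\Delta$, at most two steps reach $U_j$ or increase $u_1^2$ by $b^2$, where $b=h/100$.* If $\nu_1\ge b$, the step towards $e_1$ does this. Otherwise (3.4) gives $0<\nu_1<b$ and $|\nu_2|\le b/r\le1/100$, so $\nu_3^2\ge1/2$. By orthogonality and (3.4),

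$$-\nu_3u_3=\nu_1u_1+\nu_2u_2\ge\nu_1\cos\alpha-|\nu_2|\sin\alpha\ge\frac{\delta\sin\alpha-\nu_1\sin(\alpha-r)}{\sin r}>0,$$

because $b\Delta=r\delta/100$. Also $-\nu_3u_3\le b+(b/r)\,2r=3b$. Consequently $t=-u_3/\nu_3\in(0,6b]$.

Move to $u'=(u+t\nu)/\sqrt{1+t^2}$. Then $u'_3=0$, $u_1'>0$ and $(u'_1)^2\ge u_1^2-36b^2$. Since

$$36b^2\le r\Delta\le\sin^2(r+2\Delta)-\sin^2(r+\Delta),$$

part (b) applies at $u'$. The step towards $e_1$ now gains at least $h^2/9\ge37b^2$, which proves (c).

Before (a) applies, $u_1^2$ has to increase by at most $\sin^2(r+\Delta)-\sin^2r\le3r\Delta$. This takes at most $1+3r\Delta/b^2$ applications of (c), and $r\Delta/h^2=\Delta^3/(r\delta^2)$. □

**Theorem 3.3.** *Let $n=3$ and assume (A1)–(A2). For every start and every exact oracle,*

$$\sum_k(E_k/k)^{2/3}<\infty.$$

*Hence a positive nonincreasing sequence is unbeatable in $\mathbb R^3$ if and only if it satisfies (1.1).*

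**Proof.** The sets $P_j=\{x/\langle x,v\rangle:x\in X_j\}$ are nested compact convex subsets of a plane, and they contain $v$. The angle between two points of $P_{j_0}$ is at most their distance and at least a constant multiple of it. From $(X_{j-1}+x^*)/2\subset X_j$ we obtain

$$v+\tfrac13(P_{j-1}-v)\subset P_j.$$

Put $R_j=\operatorname{diam}P_j$ and $\omega_j=2^{-j/2}$. For large $j$ we estimate the number $N_j$ of steps from $u\in U_{j-1}$ to $U_j$.

Suppose first that the width of $P_{j-1}$ is at least $\omega_j$. A planar convex body of width $\omega$ contains a disc of radius $\omega/3$, by Blaschke's theorem. So $P_j$ contains a disc of radius $\omega_j/9$, and $U_j$ contains a spherical cap of radius $c\,\omega_j$. By (3.1), its center $q$ satisfies $\langle\nu,q\rangle\ge c\,\omega_j$ as long as $u\notin U_j$. One step with $\tau=1$, followed by steps towards $q$, gives $N_j\le C2^j$.

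Suppose next that $P_{j-1}$ lies in a strip of width $\omega_j$. Its projection on the axis of the strip has length at most $R_{j-1}$. The projection of $P_{j+1}$ is a subinterval of length at least $R_{j+1}-\omega_j$. Hence $u$ is within the angle

$$\Delta_j=R_{j-1}-R_{j+1}+2\omega_j$$

of some $A\in U_{j+1}$. Note that $\Delta_j\to0$. For a small fixed $c$, the number $r=cR_{j+1}$ is at most $r_0$, and some $B\in U_{j+1}$ makes the angle $2r$ with $A$. We use Lemma 3.2 if $\Delta_j\le r$, and (3.3) otherwise. Either way,

$$N_j\le C+C\,4^j\frac{\Delta_j^3}{R_{j+1}+\Delta_j}.$$

By the concavity and subadditivity of $t^{2/3}$,

$$\frac{\Delta_j}{(R_{j+1}+\Delta_j)^{1/3}}\le\frac32\Big[(R_{j+1}+\Delta_j)^{2/3}-R_{j+1}^{2/3}\Big]\le\frac32\Big[R_{j-1}^{2/3}-R_{j+1}^{2/3}+(2\omega_j)^{2/3}\Big].$$

The right side is summable. Combining the two cases gives $\sum_j(4^{-j}N_j)^{1/3}<\infty$. The assertions follow from Lemma 3.1 with $a=1/3$ and from Theorem 2.2. □

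## 4 Higher dimensions

A sequence $\{q_i\}$ is *self-contracted* if $|q_{i+1}-q_l|\le|q_i-q_l|$ for all $l>i$. Every bounded self-contracted sequence in $\mathbb R^n$ satisfies $\sum|q_{i+1}-q_i|<\infty$ [1].

**Theorem 4.1.** *Assume (A1)–(A2). In every $\mathbb R^n$, for every start and every exact oracle, $\sum_kE_k/\sqrt k<\infty$.*

**Proof.** We keep the notation of Section 3. For large $j$, start from $u_{j-1}\in U_{j-1}$ and repeat the step to the direction $u^+$ of $u+\delta_j\nu$ until a point $u_j\in U_j$ is reached. If $\nu\perp u$, then (3.1) gives

$$\langle u^+,q\rangle\ge\frac{\langle u,q\rangle+\delta_j^2}{\sqrt{1+\delta_j^2}}\ge\langle u,q\rangle+\delta_j^2/3\quad\text{for all }q\in U_{j+1}.$$

So the distance to each point of $U_{j+1}$ decreases. The nested compact sets $U_j$ converge in the Hausdorff metric. For large $j$, therefore, $u$ starts and remains in the region where $\nu\perp u$. Taking $q=u_{j+1}$, we find

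$$2^{-j}\sqrt{N_j}\le C|u_{j-1}-u_{j+1}|.$$

Moreover, $|u_{j+2}-u_l|\le|u_j-u_l|$ for $l\ge j+3$, and trivially for $l=j+2$. The even and the odd subsequences of $\{u_j\}$ are thus self-contracted. Hence $\sum2^{-j}\sqrt{N_j}<\infty$, and Lemma 3.1 applies with $a=1/2$. □

We now show that the power of the logarithm in this result cannot be improved for all dimensions at once. The example has an additional variable $v$. Progress in $w$ is possible only while $v$ is small, and the return from a long step increases $v$. Each level of accuracy gets its own direction in the $y$-space, which lets the penalties of all levels fit into one convex function.

Let $m=n-3\ge3$ and $\rho=2/(m-1)\le1$. For small $c$, $2l$ caps of radius $cl^{-\rho/2}$ do not cover the unit sphere of $\mathbb R^m$. We can therefore choose unit vectors $a_1,a_2,\dots$ successively so that $1-|\langle a_i,a_l\rangle|\ge cl^{-\rho}$ for $i<l$. Put $b_i=(2+i^{-\rho})a_i$. Considering $l<2i$ and $l\ge2i$ separately, we get

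$$\langle b_i,a_i\rangle-\max\Big(2,\ \sup_{l>i}|\langle b_l,a_i\rangle|\Big)\ge ci^{-\rho}. \tag{4.1}$$

Define

$$w_i=i^{-\rho},\qquad\lambda_i=i^{1+\rho}8^{-i},\qquad\kappa_i=i^{2\rho}4^{-i}.$$

Fix $i_0$ such that, for $i\ge i_0$, the sequences $\kappa_i$, $\lambda_i$ and $\lambda_i/w_i$ decrease and are at most $1/200$, while $w_i\le1/4$ and $8\lambda_i\le w_i-w_{i+1}$.

Write $p=(y,v,w,z)\in\mathbb R^m\times\mathbb R^3$, $e=(0,1,1,1)$ and $\ell=\ell(p)=v+w+z$. Let $h(p)$ be the supremum of $O_\infty=2|y|$ and of the following pieces, for $i\ge i_0$:

$$\begin{aligned}
O_i&=|\langle b_i,y\rangle|-\kappa_iv,\\
V_i&=|\langle a_i,y\rangle|+4^{-i}(v-2^{-i}\ell),\\
W_i&=|\langle a_i,y\rangle|+\lambda_i\big(w-w_i(v+z)\big).
\end{aligned}$$

The upper limit of each family is at most $2|y|$, so the supremum is attained. The function $h$ is sublinear and nonnegative. Put

$$f(x)=h(x)+|\ell(x)-1|\quad\text{for }|x|\le3,$$

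with $f=+\infty$ elsewhere. Then (A1)–(A2) hold and $f_{\min}=f(0,0,0,1)=0$. We start at $p^0=e$.

The oracle selects an active piece at $p$ and a subgradient $a$ of that piece, using a sign $\pm1$ for the absolute value in $O_i$, $V_i$ or $W_i$. It returns $g=a-\theta e$, where

$$(x,\theta)=\big(p/\ell(p),\ h(p)/\ell(p)\big)\ \text{ if }h(p)<\ell(p),\qquad(x,\theta)=(0,1)\ \text{ otherwise}.$$

These answers are exact, and $f(x)=\theta$, provided that $|x|<3$. Lemma 4.2(b) will ensure this on all reachable rays. On other rays any exact answer may be used.

Scale $p$ so that $z=1$. Up to a positive factor, a step with $\tau<1$ leads to $p-tg$ with $t\ge0$. We split it into a *move*, given in the table, followed by the addition of $t'e$ for some $t'\ge\theta t$.

| Selected piece | Change of $y$ | Other change |
|---|---|---|
| $O_\infty$ | of norm at most $2t$ | none |
| $O_i$ | $\pm tb_i$ | $v$ increases by $\kappa_it$ |
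| $V_i$ | $\pm ta_i$ | $v$ decreases by $4^{-i}t$ |
| $W_i$ | $\pm ta_i$ | $w$ decreases by $(1+w_i)\lambda_it$ |

We follow a run only while $\theta>0$. The last coordinate of $-g$ is then positive. Thus $z$ stays positive, and the estimates below extend to $\tau=1$ by continuity.

Let $j$ be large. With an integer $r\ge4$ and a constant $M$, both independent of $j$ and fixed in the proof of Lemma 4.3, define

$$F(p)=\tfrac1{20}(|y|-\ell)_+,\qquad D(y)=\Big(\max_{|i-j|\le r}|\langle b_i,y\rangle|-\max\big(2|y|,\ \sup_{l>j+r}|\langle b_l,y\rangle|\big)\Big)_+,$$

$$\Lambda=Mj^\rho4^{-j},\qquad\bar v=2^{r-j},\qquad\alpha=\min\Big(\frac{v+F+\Lambda D}z,\ \bar v\Big),\qquad\beta=\min\Big(\frac{w+F}z,\ w_j\Big).$$

The function $D$ is positively homogeneous and Lipschitz with constant $6$. By (4.1), there is $c_1>0$, depending only on $m$, such that for large $j$

$$D(y)\le6|y|,\qquad D(y\pm ta_i)\ge c_1j^{-\rho}t-6|y|\quad(|i-j|\le r). \tag{4.2}$$

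**Lemma 4.2.** *For large $j$ the following statements hold along every run.*

*(a) Neither $\alpha$ nor $\beta$ decreases when $t'e$ is added, or in a complete step from a point with $F>0$.*

*(b) $v+F\ge0$, $w+F\ge0$ and $|x|<3$.*

*(c) A step from a point with $\beta=w_j$ leads to $\beta\ge w_j-8\lambda_j$.*

*(d) If $\beta\ge w_{j+1}$, then $\theta\ge c_08^{-j}$, where $c_0>0$ depends only on $m$.*

**Proof.** (a) Adding $t'e$ increases $z$ by $t'$. It increases each of $v+F$, $w+F$ and $v+F+\Lambda D$ by at least $17t'/20$. A move decreases each of these three quantities by at most $t/4$. If $F>0$, then $h\ge\ell$, so $\theta=1$ and $t'\ge t$, and the net increase is at least $t'/2$. Since $\bar v,w_j\le1/4$, (a) follows.

(b) By the same estimates, the first two inequalities need to be checked only for moves from $F=0$. Here $z=1$, $v,w\ge0$ and $|y|\le\ell$. Denote values after the move by a superscript $+$. Moves of type $O$ decrease neither $v$ nor $w$. Moves of type $V$ or $W$ do not increase $\ell$, so they give $F^+\ge(t-2\ell)_+/20$.

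If $V_i$ is active, comparison with $O_\infty$ gives

$$|y|\le4^{-i}(v-2^{-i}\ell). \tag{4.3}$$

In particular $\ell\le2^iv$, and

$$v^++F^+\ge v-4^{-i}\min(t,2\ell)\ge v/2. \tag{4.4}$$

If $W_i$ is active, then similarly

$$|y|\le\lambda_i\big(w-w_i(v+1)\big). \tag{4.5}$$

In particular $w\ge w_i$ and $\ell\le2w/w_i$, and

$$w^++F^+\ge w-2\lambda_i\min(t,2\ell)\ge w(1-8\lambda_i/w_i). \tag{4.6}$$

This proves the first two inequalities. If $x\ne0$, then $2|y|<\ell$, so $F=0$ and $v,w,z\ge0$. Hence $|x|<3$.

(c) Only a move $W_i$ from $F=0$ can decrease $\beta$. For $i<j$, the right side of (4.6) is at least $w_i-8\lambda_i\ge w_j$. For $i\ge j$, it is at least $w_j(1-8\lambda_j/w_j)$.

(d) We may assume $F=0$ and $z=1$, so that $w\ge w_{j+1}$. If $v\ge2^{1-j}\ell$, then $V_j\ge8^{-j}\ell$. Otherwise $\ell\le2(w+1)$, and

$$w-w_{j+2}(v+1)\ge\tfrac14(w_{j+1}-w_{j+2})\ell-2^{1-j}\ell\ge cj^{-1-\rho}\ell.$$

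Hence $W_{j+2}\ge c\,8^{-j}\ell$. □

**Lemma 4.3.** *The constants $r$ and $M$ can be chosen so that, for large $j$, a step from a point with $w_{j+1}\le\beta<w_j$ decreases*

$$\Phi=\beta+4^j\lambda_j\alpha$$

*by at most $Cj^{1+4\rho}64^{-j}$.*

**Proof.** Choose $r\ge4$ such that $2^r\ge4/c_0$, and $2(1+s)^38^{-s}<c_0$ for all integers $s>r$. Put $M=4^r/c_1$.

By Lemma 4.2(a), it suffices to consider a move from $F=0$, $z=1$. Then $w=\beta$, $v\ge0$ and, by Lemma 4.2(d), $h\ge c_08^{-j}$.

Suppose that $W_i$ is selected. By (4.5), $s=i-j\ge1$ and

$$2|y|\le h\le2\lambda_i(w_j-w_i)\le2(1+s)^38^{-s}\,8^{-j}\le2\cdot8^{-j}.$$

The lower bound on $h$ gives $s\le r$. From $V_j\le h$ we obtain $v\le2^{-j}(v+4)$, so $v\le2^{3-j}\le\bar v/2$ and $\ell\le2$. By (4.6), $\beta$ decreases by at most $2\lambda_j\min(t,4)$. By (4.2), for large $j$,

$$\alpha^+-\alpha\ge\min(4^{r-j}t,\ \bar v/2)-12\Lambda|y|\ge2\cdot4^{-j}\min(t,4)-12\Lambda8^{-j}.$$

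So $\Phi$ decreases by at most $4^j\lambda_j\cdot12\Lambda8^{-j}$.

The other moves do not decrease $\beta$. If $v\ge2\bar v$, they leave $\alpha=\bar v$, by (4.4) and the table. Let $v<2\bar v$. There are three cases.

- *$V_i$ is selected.* By (4.3), $2^{-i}\le v<2\bar v$ and $c_08^{-j}\le h\le4\cdot4^{-i}\bar v$. The choice of $r$ gives $|i-j|\le r$, and then $|y|\le C8^{-j}$. By (4.2), the gain $4^{r-j}t$ in $\Lambda D$ covers the loss $4^{-i}t$ in $v$. So $\alpha$ decreases by at most $12\Lambda|y|\le C\Lambda8^{-j}$.

- *$O_i$ with $i\le j+r$ is selected.* The term $\Lambda D$ decreases by at most $18\Lambda t$. Since $\kappa_i\ge\kappa_{j+r}\ge18\Lambda$ for large $j$, $\alpha$ does not decrease.

- *$O_l$ with $j+r<l\le\infty$ is selected.* The inequalities $O_i\le O_l$ for $|i-j|\le r$ give $D(y)\le\kappa_{j-r}v\le Cj^{2\rho}8^{-j}$. The decrease of $\alpha$ is at most $\Lambda D(y)$.

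In all cases $\Phi$ decreases by at most $C\,4^j\lambda_j\Lambda j^{2\rho}8^{-j}\le Cj^{1+4\rho}64^{-j}$. □

**Theorem 4.4.** *For $n\ge6$, the sequence $k^{-1/2}(\log(k+1))^{-1-5/(n-4)}$ is unbeatable in $\mathbb R^n$. For $\gamma\ge0$, the sequence $k^{-1/2}(\log(k+1))^{-\gamma}$ is unbeatable in some finite dimension if and only if $\gamma>1$.*

**Proof.** Fix a large $j$ and any run. Initially $\beta=w_j$. Let $k$ be the first index with $\beta<w_{j+1}$, if there is one, and let $k'<k$ be the last earlier index with $\beta=w_j$. By Lemma 4.2,

$$\Phi(p^{k'+1})-\Phi(p^k)\ge w_j-8\lambda_j-w_{j+1}-4^j\lambda_j\bar v\ge cj^{-1-\rho}.$$

Lemma 4.3 applies to all steps between these two points. Hence $k\ge c\,64^jj^{-2-5\rho}$. By Lemma 4.2(d),

$$E_k\ge c_08^{-j}\quad\text{whenever }k<c\,64^jj^{-2-5\rho}.$$

For large $k$, the least such $j$ satisfies $8^j\le C\sqrt k\,(\log k)^{1+5\rho/2}$, and $5\rho/2=5/(n-4)$. Since $E_k$ is nonincreasing, the resulting bound extends to all $k\ge1$ with a smaller constant. The second assertion follows from the first and from Theorem 4.1. □

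In particular, condition (1.1) is no longer necessary when $n\ge14$.

## 5 Applications

We close with consequences for three other parts of [3].

*Explicit non-negativity constraints*

Algorithm 2 of [3] minimizes over the nonnegative orthant by searching along the positive part of $p^k$. Let $f$ be the function of Theorem 2.2. Apply that algorithm to $f(x'-x'')$, restricted to a large ball of $\mathbb R^6$, starting from $(p^0,-p^0)$. The subgradients have the form $(g,-g)$, so the state remains of the form $(p,-p)$. Its positive part $(p_+,(-p)_+)$ has norm $|p|$, and $p_+-(-p)_+=p$. The differences $x'-x''$ therefore form a run of Algorithm 1. Under (2.2), they obey the bound of Theorem 2.2.

*Linear inequalities*

For linear inequalities, Section 3 of [3] prescribes the subgradient. At the origin it is an active row. Elsewhere it is the convex combination, orthogonal to $p$, of two active rows, of which one decreases along the ray and the other does not. With this rule, no condition on ties is needed.

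Given $N\ge1$, put $\lambda=1/(32\sqrt N)$ and consider the three inequalities

$$\pm x_1+\lambda(1-x_2)+1-x_3\le0,\qquad x_3-1\le0.$$

They have the solution $(0,1,1)$. Let $f$ be the largest left side, and let $p^0\in K_{1/2}$.

The slope of $f$ at the origin is $|y|-\lambda w-z$, as in Lemma 2.1, and the case $x=0$ is unchanged. If $x\neq0$, the first two rows can both be active only when they have equal slopes along the ray. So the rule combines one of them with the third row, and $-g$ is a positive multiple of the vector in (2.4) with $\lambda_x=\lambda$. The choice of $\beta$ in Lemma 2.1, with $\lambda_t=\lambda$, shows that a step leads from $K_t$ to $K_{t+32\lambda^2}$. Hence $p^k\in K_{3/4}$ for $k\le N$.

At $x=x^k\ne0$ we have

$$x_3=1+f(x),\qquad x_2\le\tfrac34\big(x_3+\tfrac14|x_1|\big),\qquad 2f(x)\ge|x_1|+\lambda(1-x_2).$$

These relations give $f(x)\ge\lambda/12$, which also holds at $x=0$. Thus, for all stepsizes, each of $x^0,\dots,x^N$ violates one of the inequalities by at least $1/(384\sqrt N)$.

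*The sequence of averages*

By Theorem 4.1, the best iterate can have error $o(k^{-1/2})$ on each fixed problem with an exact oracle. For the averages $\bar x^k$ this fails already in the plane.

Let $f(x)=1-x_2$ on $\{|x_1|+|x_2|\le1\}$, with $f=+\infty$ elsewhere, and let $p^0=\bar x^0=(1/2,1/2)$. For $p\neq0$ with $p_2\ge0$, an exact answer is

$$x=\frac p{|p_1|+p_2},\qquad g=(\pm x_2,\ -|x_1|),$$

with the sign of $x_1$, and with $+$ if $x_1=0$. Since $-g_2^k=f(x^k)$ and $f$ is affine on its domain, induction gives $f(\bar x^k)=p_2^k$.

From $g^k\perp p^k$ and $|g^k|^2\ge1/2$ we get $|p^{k+1}|^{-2}\le|p^k|^{-2}+2$ for every $\tau_k$. So $|p^k|^2\ge1/(2k+2)$. If $\tau_k\to0$ and $\sum\tau_k=\infty$, then $\liminf f(x^k)=0$ by [3, Thm. 1.4], and hence $\limsup p_2^k/|p^k|=1$. For this problem and oracle, all such stepsizes therefore give

$$\limsup_{k\to\infty}\sqrt k\,\big(f(\bar x^k)-f_{\min}\big)\ge1/\sqrt2.$$
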